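# A Short Convergence Proof for Generalized Primal–Dual Hybrid Gradient Methods with Constant Correction Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Ma and Yuan proved that the primal–dual hybrid gradient method (PDHG) for finite-dimensional convex–concave problems with bilinear coupling and a saddle point converges when it is followed by suitable constant correction steps. We give a short, self-contained proof of their theorem. After the dual residual is rescaled, their two correction steps become one step along one direction. The admissible length of this step then follows from the arithmetic–geometric mean inequality. The proof needs no block positive-definiteness test for the descent term and no quadratic inequality for the step size. It covers every parameter choice satisfying their matrix convergence condition, which it puts in closed form. Under the same condition it gives their ergodic and nonergodic rates, the latter with an explicit constant.

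**Keywords** Saddle point problem · Primal–dual hybrid gradient method · Variational inequalities · Convergence rate

## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y).\tag{1.1}$$

Here $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed and convex, $\theta_1:\mathbb R^n\to\mathbb R$ and $\theta_2:\mathbb R^m\to\mathbb R$ are convex, and $A\in\mathbb R^{m\times n}$ has spectral norm $\|A\|$. We always assume that a saddle point exists.

Building on the PDHG of [13] and its extension in [1], He, Ma and Yuan [4] introduced the scheme

$$\begin{cases}\tilde x^k=\arg\min\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\ \bar x^k=\tilde x^k+\tau(\tilde x^k-x^k),\\ \tilde y^k=\arg\max\{\Phi(\bar x^k,y)-\frac s2\|y-y^k\|^2\mid y\in\mathcal Y\},\end{cases}\tag{1.2a}$$

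$$x^{k+1}=x^k-\alpha(x^k-\tilde x^k),\qquad y^{k+1}=y^k-\beta(y^k-\tilde y^k),\tag{1.2b}$$

with $r,s,\alpha,\beta>0$. Their main result [4, Theorem 4.2] is that it converges to a saddle point if

$$rs>\|A\|^2,\quad \beta=\frac\alpha\tau,\quad\text{and}\quad\begin{cases}\tau=1,\ \ 0<\alpha<2,&\text{or}\\ 0<\tau<1,\ \ 0<\alpha\le1+\tau-\sqrt{1-\tau}.\end{cases}\tag{1.3}$$

The proof in [4] has two stages. First, contraction is derived from a condition on four block matrices, recalled in (4.2) below. That condition is then verified by applying a block positive-definiteness criterion, solving a quadratic inequality in $\alpha$, and checking the signs of the diagonal blocks, with $\tau=1$ treated separately. A more compact version of the first stage is given in [7, Theorem 2.1], but it leaves the second to be done for each algorithm. The two stages are also carried out in [3] for a different correction step.

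It is natural to ask whether the bound on $\alpha$ can be read off directly. We show that it can, and we prove convergence under the single condition

$$\tau>0,\quad \tau\|A\|^2<rs,\quad \beta=\frac\alpha\tau,\quad 0<\alpha<\bar\alpha,\tag{1.4}$$

where

$$\sigma:=\sqrt{1-\frac{\tau\|A\|^2}{rs}},\qquad \bar\alpha:=1+\tau-\frac{|1-\tau|}{\sigma}.\tag{1.5}$$

This condition includes both cases of (1.3). The second stage is replaced by Lemma 3.1, which consists of one identity and one use of the arithmetic–geometric mean inequality. The same lemma also drives the contraction and both rates, so the first stage reduces to expanding a square.

Several ingredients are taken from earlier work. The variational inequality and contraction approach comes from [4, 5], the gap function from [1], and the use of a monotone residual for a nonergodic rate from [6]. Corrections by a scalar step along a transformed residual appear in Latafat and Patrinos [8] and Giselsson [2]. There the step is controlled by a quotient of quadratic forms, and Lemma 3.1 finds the minimum of such a quotient for (1.2). Xue [12] treats splitting methods with relaxation matrices through metric resolvents. In geometric terms, Lemma 3.1 is a consequence of the known description of the field of values of an oblique projection [10]. Our contribution is to recognize that this elementary fact is all the parameter analysis requires, and to obtain a direct proof from it. Other parameter regimes have been studied recently: see [11] for small $\tau$ without correction, and [9] for a combination parameter together with a single relaxation parameter. None of these results is used in our proofs.

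Section 2 writes one iteration as a variational inequality, and Section 3 proves convergence under (1.4). Section 4 deduces the theorem of [4] and identifies (1.4) with their matrix condition. Section 5 derives the rates, and Section 6 concludes.

## 2 Variational Inequality Formulation

### 2.1 The Problem (1.1)

Let $\Omega=\mathcal X\times\mathcal Y$. For $u=(x,y)$ and $u'=(x',y')$, put

$$\Gamma(u,u')=\Phi(x,y')-\Phi(x',y).$$

This function is continuous, convex in $u$, and satisfies $\Gamma(u,u')=-\Gamma(u',u)$. The set of saddle points is

$$\Omega^*=\{u^*\in\Omega\mid \Gamma(u^*,u)\le0\ \ \forall u\in\Omega\}.\tag{2.1}$$

### 2.2 The Scheme (1.2)

Suppose that $\tau>0$, $\tau\|A\|^2<rs$ and $\beta=\alpha/\tau$. Define

$$w^k=\begin{pmatrix}x^k-\tilde x^k\\ (y^k-\tilde y^k)/\tau\end{pmatrix},\qquad D=\begin{pmatrix}I_n&0\\0&\tau I_m\end{pmatrix},\qquad P=\begin{pmatrix}rI_n&\tau A^T\\ \tau A&\tau sI_m\end{pmatrix}.$$

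With $u^k=(x^k,y^k)$ and $\tilde u^k=(\tilde x^k,\tilde y^k)\in\Omega$, we have

$$u^{k+1}=u^k-\alpha w^k,\qquad \tilde u^k=u^k-Dw^k.\tag{2.2}$$

The matrix $P$ is positive definite because $(\tau\|A\|)^2<r\cdot\tau s$. We write $\langle a,b\rangle_P=a^TPb$, and $\|\cdot\|_P$ for the associated norm.

**Lemma 2.1** *In this setting,*

$$\Gamma(\tilde u^k,u)\le\langle w^k,\tilde u^k-u\rangle_P,\qquad\forall u\in\Omega.\tag{2.3}$$

*Proof* Write $w^k=(p,q)$, so that $y^k=\tilde y^k+\tau q$ and $\bar x^k=\tilde x^k-\tau p$. The optimality conditions of the two subproblems in (1.2a) say that, for all $(x,y)\in\Omega$,

$$\begin{aligned}\theta_1(\tilde x^k)-\theta_1(x)&\le(\tilde x^k-x)^T\big(A^T\tilde y^k+rp+\tau A^Tq\big),\\ \theta_2(\tilde y^k)-\theta_2(y)&\le(\tilde y^k-y)^T\big(-A\tilde x^k+\tau Ap+\tau sq\big).\end{aligned}$$

The right-hand sides add up to $y^TA\tilde x^k-(\tilde y^k)^TAx+\langle w^k,\tilde u^k-u\rangle_P$. Moving the first two terms to the left gives (2.3). ∎

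## 3 Convergence

The following lemma accounts for the whole restriction on $\alpha$.

**Lemma 3.1** *If $\tau>0$ and $\tau\|A\|^2<rs$, then*

$$2\langle w,Dw\rangle_P\ge\bar\alpha\|w\|_P^2,\qquad\forall w\in\mathbb R^{n+m}.\tag{3.1}$$

*Proof* Let $w=(p,q)$ and $J=r\|p\|^2-\tau s\|q\|^2$. Since $2Dw=(1+\tau)(p,q)+(1-\tau)(p,-q)$,

$$2\langle w,Dw\rangle_P=(1+\tau)\|w\|_P^2+(1-\tau)J.\tag{3.2}$$

By the arithmetic–geometric mean inequality and $(1-\sigma^2)\tau rs=\tau^2\|A\|^2$,

$$\|w\|_P^2\pm\sigma J=(1\pm\sigma)r\|p\|^2+(1\mp\sigma)\tau s\|q\|^2+2\tau q^TAp\ \ge\ 0.\tag{3.3}$$

Thus $|J|\le\|w\|_P^2/\sigma$, and (3.1) follows from (3.2). ∎

**Theorem 3.2** *Under (1.4), the iterates of (1.2) satisfy, for every $u\in\Omega$,*

$$\|u^k-u\|_P^2-\|u^{k+1}-u\|_P^2\ \ge\ 2\alpha\,\Gamma(\tilde u^k,u)+\alpha(\bar\alpha-\alpha)\|w^k\|_P^2,\tag{3.4}$$

*and $\{u^k\}$ converges to a saddle point of (1.1).*

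*Proof* By (2.2), the left-hand side of (3.4) equals

$$2\alpha\langle w^k,\tilde u^k-u\rangle_P+2\alpha\langle w^k,Dw^k\rangle_P-\alpha^2\|w^k\|_P^2.\tag{3.5}$$

Applying Lemma 2.1 to the first term and Lemma 3.1 to the second gives (3.4).

For $u^*\in\Omega^*$ we have $\Gamma(\tilde u^k,u^*)\ge0$. Hence $\|u^k-u^*\|_P$ is nonincreasing, and

$$\alpha(\bar\alpha-\alpha)\sum_{k=0}^\infty\|w^k\|_P^2\le\|u^0-u^*\|_P^2.\tag{3.6}$$

So $w^k\to0$, and some subsequence of $\{u^k\}$ has a limit $u^\infty$. Along this subsequence $\tilde u^k\to u^\infty$, which gives $u^\infty\in\Omega$. Passing to the limit in (2.3) and using (2.1) shows that $u^\infty\in\Omega^*$. Therefore $\|u^k-u^\infty\|_P$ is nonincreasing. As it tends to zero along a subsequence, it tends to zero. ∎

*Remark* In the inner product of $P$, the primal and dual coordinate subspaces meet at a minimal angle whose sine is $\sigma$. This angle is the source of the square root in (1.3).

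## 4 How the Condition (1.4) Recovers the Known Ones

### 4.1 General Parameters

In [4] the scheme is described by the matrices

$$Q=\begin{pmatrix}rI_n&A^T\\ \tau A&sI_m\end{pmatrix},\qquad M=\begin{pmatrix}\alpha I_n&0\\0&\beta I_m\end{pmatrix},\tag{4.1}$$

and the convergence condition used there is

$$H:=QM^{-1}\ \text{is symmetric and positive definite},\qquad G:=Q^T+Q-M^THM\succ0.\tag{4.2}$$

The main theorem of [4] asserts this condition as well as convergence, so we record how it reads in our notation. In the setting of Sect. 2.2, $Q=PD^{-1}$ and $M=\alpha D^{-1}$. Therefore

$$H=P/\alpha,\qquad (Dw)^TG(Dw)=2\langle w,Dw\rangle_P-\alpha\|w\|_P^2.\tag{4.3}$$

**Theorem 4.1** (He, Ma and Yuan [4, Theorem 4.2]) *Under (1.3), the condition (4.2) holds and the sequence $\{u^k\}$ generated by (1.2) converges to a saddle point of (1.1).*

*Proof* We have $\tau\|A\|^2<rs$ and $\sigma>\sqrt{1-\tau}$. Hence $\bar\alpha>1+\tau-\sqrt{1-\tau}$ for $\tau<1$, while $\bar\alpha=2$ for $\tau=1$. So (1.4) holds. Theorem 3.2 gives convergence, and (4.3) with Lemma 3.1 gives (4.2). ∎

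This completes the proof of the main theorem. The other results of [4] are stated under (4.2) rather than (1.3), and the next proposition shows that we cover that generality too. If $A=0$, then $\tau$ has no effect on the iterates or on $Q$, and we agree to set $\tau=\alpha/\beta$.

**Proposition 4.2** *With this convention, (1.4) and (4.2) are equivalent.*

*Proof* By (4.3) and Lemma 3.1, (1.4) implies (4.2). Conversely, assume (4.2). Symmetry of $H$ means $\tau A/\alpha=A/\beta$, so $\tau=\alpha/\beta>0$ and $H=P/\alpha$. Choose unit vectors $p_0,q_0$ with $q_0^TAp_0=\|A\|$. Positive definiteness of $P$ on the span of $(p_0,0)$ and $(0,q_0)$ gives $\tau\|A\|^2<rs$.

Let $\varepsilon=1$ if $\tau\le1$ and $\varepsilon=-1$ otherwise, and take

$$w=\Big(\sqrt{(1-\varepsilon\sigma)\tau s}\;p_0,\ -\sqrt{(1+\varepsilon\sigma)r}\;q_0\Big)\ne0.$$

For this vector, (3.3) with the sign $\varepsilon$ is an equality, and hence so is (3.1). By (4.3), we get $0<(Dw)^TG(Dw)=(\bar\alpha-\alpha)\|w\|_P^2$. Thus $\alpha<\bar\alpha$. ∎

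The contraction inequalities of [4, Theorems 3.1 and 3.2], which contain the term $\|u^k-\tilde u^k\|_G^2$, follow on dividing (3.5) by $\alpha$ and using (2.3) and (4.3).

### 4.2 Special Cases

The three families singled out in [4] are obtained by substitution in (1.4).

**Case I: $\tau=1$.** The condition is $\alpha=\beta\in(0,2)$ and $\|A\|^2<rs$, as in [5].

**Case II: $\alpha=1$, $\beta=1/\tau$.** The bound on $\alpha$ is $|1-\tau|<\tau\sigma$, and (1.4) becomes
$$\tau^3\|A\|^2<(2\tau-1)rs.$$
If $\|A\|^2<rs$, this holds for all $\tau\in[\frac{\sqrt5-1}2,1]$, because $\tau^3\le2\tau-1$ on that interval. The left endpoint gives the golden-ratio scheme of [4].

**Case III: $\beta=1$, $\alpha=\tau$.** The bound on $\alpha$ is $|1-\tau|<\sigma$, and (1.4) becomes
$$\|A\|^2<(2-\tau)rs.$$
If $\|A\|^2<rs$, this holds for all $\tau\in(0,1]$.

## 5 Convergence Rate

We state both rates in the norm of $H=P/\alpha$, for comparison with [4].

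### 5.1 The Ergodic Rate

**Theorem 5.1** *Assume (1.4). For $t\ge0$, the average $\tilde u_t=\frac1{t+1}\sum_{k=0}^t\tilde u^k$ lies in $\Omega$ and satisfies*

$$\Gamma(\tilde u_t,u)\le\frac{\|u^0-u\|_H^2}{2(t+1)},\qquad\forall u\in\Omega.$$

*Proof* Drop the last term of (3.4), sum over $k=0,\dots,t$, and use the convexity of $\Omega$ and of $\Gamma(\cdot,u)$. ∎

For $u=u^*\in\Omega^*$, the left-hand side is the nonnegative gap bounded in [4, Theorem 5.2]. The proof of (3.4), and hence this estimate, remains valid for $\alpha=\bar\alpha>0$.

### 5.2 The Nonergodic Rate

The residual used in [4] is $M(u^t-\tilde u^t)=u^t-u^{t+1}=\alpha w^t$.

**Theorem 5.2** *Assume (1.4). For $t\ge0$ and $u^*\in\Omega^*$,*

$$\|u^t-u^{t+1}\|_H^2\le\frac{\alpha}{\bar\alpha-\alpha}\cdot\frac{\|u^0-u^*\|_H^2}{t+1}.$$

*Proof* Put $e=w^k-w^{k+1}$. Add (2.3) at step $k$ with $u=\tilde u^{k+1}$ to (2.3) at step $k+1$ with $u=\tilde u^k$. The terms in $\Gamma$ cancel, and (2.2) gives

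$$0\le\langle e,\tilde u^k-\tilde u^{k+1}\rangle_P=\langle e,\alpha w^k-De\rangle_P.$$

By Lemma 3.1, $2\langle e,w^k\rangle_P\ge(\bar\alpha/\alpha)\|e\|_P^2\ge\|e\|_P^2$. Hence $\|w^{k+1}\|_P=\|w^k-e\|_P\le\|w^k\|_P$. The sum in (3.6) is therefore at least $(t+1)\|w^t\|_P^2$, which proves the claim. ∎

This is [4, Theorem 5.5], with its unspecified constant now given by $c_0=\bar\alpha/\alpha-1$.

## 6 Conclusions

The convergence theorem of He, Ma and Yuan and its two rate estimates follow from the optimality condition (2.3) and the elementary inequality (3.1). The resulting range (1.4) is exactly their matrix condition, and it strictly contains their explicit range (1.3). We make no claim that the scheme diverges outside it.
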